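\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Ni}{\mathcal{N}_i(t)}

\title{\bf Distributed Optimization without Memory:\\ Convergence Conditions for Arbitrary Switching Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when a network of first-order integrators, with no clock and no auxiliary state, can agree on a minimizer of a sum of convex functions. For a fixed strongly connected graph, Shi, Proutiere and Johansson showed that this is possible exactly when the local functions have a common minimizer. We give a necessary and sufficient condition for every switching directed graph with a dwell time. In particular, their criterion stays valid whenever the arcs that recur forever form a strongly connected graph, even if communication is one-way and the gaps between contacts grow arbitrarily fast. The control law is smooth and time-invariant. Its design uses only the dimension, a growth bound for the gaps, and a modulus of continuity for the gradients. We also prove that no locally Lipschitz law works for all growth rates, and that symmetric diffusive couplings fail already under polynomial growth.
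\end{abstract}

\section{Introduction}

\subsection{Motivation}
In the simplest model of distributed optimization, each node stores one estimate of the solution. It moves that estimate using its own gradient and the estimates it currently receives. Whether such a network can succeed depends on the objectives and on the communication pattern.

The role of the objectives is understood for fixed strongly connected graphs. For switching directed graphs, convergence theorems assume that contacts are regular in time or suitably balanced, and linear averaging can fail otherwise. This leaves a basic question: are such assumptions required by the lack of memory, or only by the particular algorithms? We show that they can be removed, and we find the exact condition that remains.

\subsection{Related Works}
The model is due to Shi, Proutiere and Johansson \cite{spj12}. Their main result, Theorem~1 of \cite{spj12}, says that on a fixed strongly connected graph some admissible law achieves optimal consensus if and only if the local solution sets intersect. Their Theorems~3 and~4 extend sufficiency to uniformly jointly strongly connected graphs; see also \cite{spj15}. A related obstruction for linear single-state iterations was proved in \cite{svl}. Auxiliary states or vanishing step sizes avoid the intersection condition \cite{gc,no}, but lie outside the model.

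Algorithms that seek a point in an intersection of convex sets were studied in \cite{nop,sjh}. The weakest connectivity hypotheses we know for such flows are those of Proskurnikov and Cao \cite[Theorem~16]{pc}. They require either uniform strong connectivity, or cut-balance together with strong connectivity of the persistent graph. Their paper also points out the gap between necessary and sufficient conditions on general digraphs, both for the underlying differential inequality and for consensus. The cutting-plane method of \cite{bna} needs neither uniformity nor balance. However, its nodes store and exchange collections of half-spaces, which must be initialized as outer approximations of the constraint sets.

For plain consensus, Moreau \cite{mor} showed that averaging over one-way links can fail when the gaps between contacts are unbounded. Convergence is recovered under reciprocity conditions \cite{ht,mg}, or when the gaps grow very slowly, for instance logarithmically \cite{lor,ops}.

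Our proofs borrow three ideas. Max-consensus protocols \cite{cor} move states in one direction only, so that waiting does not undo progress. Distance to an interior point of the target set controls path length, as in the theory of Fej\'er monotone sequences \cite{bb}. Finally, our negative results use long phases in which one node almost copies another, in the spirit of the example in \cite{mor}.

\subsection{Main Contribution}
We keep the node model of \cite{spj12} and allow an arbitrary switching digraph. The results are the following.
\begin{itemize}
\item We characterize the pairs of graph and objectives for which some time-invariant law achieves global optimal consensus (Theorem~\ref{thm1}). No connectivity, uniformity or balance is assumed. Theorem~1 of \cite{spj12} is the case of a fixed strongly connected graph.
\item For any prescribed growth of the communication gaps and any modulus for the gradients, we construct one smooth law that succeeds in all instances satisfying this characterization, for every number of nodes. All states converge to a common minimizer (Theorem~\ref{thm2}).
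\item We show that the law has to depend on the growth bound (Theorem~\ref{thm3}), and that its coupling gain cannot be symmetric (Theorem~\ref{thm4}).
\end{itemize}
The main new device is a state-dependent gain that acts as a one-directional protocol on each of infinitely many time scales, with a different direction on each. The results concern solvability, and we claim no useful convergence rate.

\subsection{Paper Organization}
Section~2 collects notation and two elementary lemmas, and Section~3 describes the model. Section~4 contains the characterization and the construction. The two impossibility results are in Section~5, and Section~6 concludes. The lemmas behind the construction are proved in the Appendix.

\section{Preliminaries}
We write $|\cdot|$ for the Euclidean norm and $B(z,\rho)$ for the closed ball with center $z$ and radius $\rho$.

\subsection{Directed Graphs}
Let $\V=\{1,\dots,N\}$. An arc $(j,i)$, $j\neq i$, carries information from $j$ to $i$. A {\it switching digraph} $\G(t)$, $t\geq0$, is a right-continuous, piecewise constant family of digraphs on $\V$ whose switching instants are at least some {\it dwell time} $\tau_D>0$ apart. The set of nodes $j$ for which $(j,i)$ is present at time $t$ is $\Ni$.

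An arc is {\it persistent} if it is present at arbitrarily large times. Because of the dwell time, it is then present for an infinite total time. These arcs form the {\it persistent graph} $\G_\infty$. After some finite time $T_\infty$ no other arc appears. A {\it source component} is a strongly connected component of $\G_\infty$ that no arc of $\G_\infty$ enters from outside. Every node is reachable from all nodes of some source component, where a node counts as reachable from itself.

An interval $I$ of length at least one is a {\it window} if, whenever $\G_\infty$ has a path from $j$ to $i$, there is a path from $j$ to $i$ each of whose arcs is present for a total time of at least one during $I$.

\subsection{Derivatives of Maxima}
\begin{lem}\label{lemmax}
Let $W_1,\dots,W_n$ be locally absolutely continuous on an interval, and let $W=\max_iW_i$. Suppose that for almost every $t$ we have $\dot W_i(t)\leq0$ whenever $W_i(t)=W(t)$. Then $W$ is nonincreasing.
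\end{lem}
{\it Proof.} The function $W$ is locally absolutely continuous. If all derivatives exist at an interior point $t$ and $W_i(t)=W(t)$, then $W-W_i$ has a minimum at $t$, so $\dot W(t)=\dot W_i(t)$. \hfill$\square$

\subsection{Convex Analysis}
A convex $C^1$ function satisfies $f(y)\geq f(x)+\langle y-x,\nabla f(x)\rangle$. In particular, $\langle x-z,\nabla f(x)\rangle\geq0$ for every minimizer $z$. Where the gradient is not small, $z$ may be replaced by any nearby point.

\begin{lem}\label{lemgrad}
Let $f\in C^1$ be convex with minimizer $z$. Let $\rho,\eta>0$ satisfy $|\nabla f|\leq\eta/2$ on $B(z,4\rho)$. If $|q-z|\leq\rho$ and $g=\nabla f(x)$ has $|g|\geq\eta$, then $\langle x-q,g\rangle\geq\rho|g|$.
\end{lem}
{\it Proof.} With $w=z+4\rho g/|g|$ we have
$$
2\rho\eta\geq f(w)-f(z)\geq f(w)-f(x)\geq\langle w-x,g\rangle=4\rho|g|-\langle x-z,g\rangle .
$$
Thus $\langle x-z,g\rangle\geq2\rho|g|$. Replacing $z$ by $q$ costs at most $\rho|g|$. \hfill$\square$

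\section{Problem Definition}
The model is that of \cite{spj12}, with the information rule required to be time-invariant also when the graph switches.

\subsection{Objective}
Node $i$ owns a function $f_i:\R^m\to\R$, and the network seeks a minimizer of $F=\sum_{i=1}^Nf_i$.

\medskip
\noindent{\bf A1.} Each $f_i$ is convex and $C^1$, and attains its minimum.
\medskip

\noindent For $S\subseteq\V$ we put
$$
X_S=\bigcap_{i\in S}\arg\min f_i,\qquad X=X_{\V}.
$$
If $X\neq\emptyset$, then $X=\arg\min F$.

\subsection{Information Flow}
Node $i$ has state $x_i(t)\in\R^m$. It observes
$$
g_i(t)=\nabla f_i(x_i(t)),\qquad n_i(t)=\hbar_{i,\Ni}\big(x_i(t),\,x_j(t):j\in\Ni\big)\in\R^l .
$$
The {\it information rule} $\hbar$ consists of one map $\hbar_{i,\mathcal N}$ for each node $i$ and each possible neighbor set $\mathcal N$.

\medskip
\noindent{\bf A2.} Each $\hbar_{i,\mathcal N}$ is continuous and vanishes when all its arguments coincide. In particular, $\hbar_{i,\emptyset}=0$. The class of such rules is denoted by $\mathscr R$.

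\subsection{Computational Capacity}
All nodes apply the same {\it control law} $\J:\R^l\times\R^m\to\R^m$:
\begin{equation}\label{sys}
\dot x_i=\J(n_i,g_i),\qquad i\in\V.
\end{equation}
\noindent{\bf A3.} The map $\J$ is continuous and $\J(0,\cdot)$ is injective. The class of such laws is denoted by $\mathscr C$.

\subsection{Problem}
Solutions of (\ref{sys}) exist locally by Peano's theorem. We do not assume that they are unique.
\begin{defn}
{\it Global optimal consensus} is achieved if, for every initial time $t_0\geq0$ and every initial state, each maximal solution of (\ref{sys}) exists for all $t\geq t_0$ and satisfies
$$
\lim_{t\to\infty}F(x_i(t))=\min F,\qquad\lim_{t\to\infty}|x_i(t)-x_j(t)|=0,\qquad i,j\in\V .
$$
\end{defn}
We ask for which graphs and objectives some pair $(\hbar,\J)$ has this property, and what must be known to design the pair.

\section{Time-varying Graphs}
We first state the characterization and a uniform version of its sufficiency part. The proofs follow.

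\subsection{Exact Solution}
As in \cite{spj12}, the next assumption is used for necessity only.

\medskip
\noindent{\bf A4.} The set $\arg\min F$ is nonempty and bounded.

\begin{thm}\label{thm1}
Let A1 and A4 hold, and let $\G(t)$ be any switching digraph. Some pair $(\hbar,\J)\in\mathscr R\times\mathscr C$ achieves global optimal consensus if and only if
\begin{itemize}
\item[(C1)] $X\neq\emptyset$;
\item[(C2)] $X_S=X$ for every source component $S$; and
\item[(C3)] there is only one source component, or $X$ is a single point.
\end{itemize}
In particular, if $\G_\infty$ is strongly connected, such a pair exists if and only if $\bigcap_{i=1}^N\arg\min f_i\neq\emptyset$.
\end{thm}

Sufficiency would mean little if a minimizer or the switching schedule were built into the pair. Our construction uses only two coarse bounds. A {\it profile} is a nondecreasing function $\Theta:\{1,2,\dots\}\to[1,\infty)$. A {\it modulus} is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that is positive on $(0,\infty)$ and tends to zero at zero.

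\medskip
\noindent{\bf A5.} {\it (Profile $\Theta$)} There are times $0\leq s_1<s_2<\cdots$ such that every $[s_p,s_{p+1}]$ is a window and $s_p\leq\Theta(p)$ for all large $p$.

\medskip
\noindent{\bf A6.} {\it (Modulus $\omega$)} Every $z\in X$ has a neighborhood on which $|\nabla f_i(y)|\leq\omega(|y-z|)$ for all $i$.
\medskip

We use the rule $n_i=\sum_{j\in\Ni}\gamma(x_i,x_j)(x_j-x_i)$ and the law $\J(n,g)=n-\kappa(|g|)g$, with scalar gains $\gamma,\kappa\geq0$. The closed loop is
\begin{equation}\label{law}
\dot x_i=\sum_{j\in\Ni}\gamma(x_i,x_j)(x_j-x_i)-\kappa(|g_i|)\,g_i .
\end{equation}

\begin{thm}\label{thm2}
Fix $m$, a profile $\Theta$ and a modulus $\omega$. There are bounded nonnegative gains $\gamma$ and $\kappa$, defining a $C^\infty$ pair in $\mathscr R\times\mathscr C$, with the following property. For every $N$, every switching digraph satisfying A5, and all objectives satisfying A1, A6 and (C1)--(C3), each maximal solution of (\ref{law}) exists for all $t\geq t_0$ and there is $x_*\in X$ with
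$$
\lim_{t\to\infty}x_i(t)=x_*,\qquad i\in\V .
$$
\end{thm}

Every switching digraph has a profile, and every family satisfying A1 has a modulus (Proposition~\ref{propfeas}). Hence Theorem~\ref{thm2} implies the sufficiency part of Theorem~\ref{thm1}.

\begin{remark}
A uniformly jointly strongly connected graph has a strongly connected persistent graph. Theorem~\ref{thm2} therefore also implies Theorems~3 and~4 of \cite{spj12}, and gives convergence of the states without the interior point assumed there. Uniform connectivity corresponds to linear growth of $s_p$. Here $\Theta(p)=2^{2^p}$, or anything faster, is allowed.
\end{remark}

\begin{remark}
Take $f_i\equiv0$. Then (C1)--(C3) say that $\G_\infty$ has a directed spanning tree, which is plainly necessary for consensus. So on all graphs with profile $\Theta$, one smooth averaging protocol reaches consensus exactly when this necessary condition holds. There is no conflict with the necessity of uniform connectivity in \cite{mor}, which concerns convergence that is uniform in $t_0$.
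\end{remark}

\subsection{Necessity}
Suppose $(\hbar,\J)$ achieves global optimal consensus, and take any solution. The system is not autonomous, so we argue directly instead of using invariance of limit sets as in \cite{spj12}.

By A4, the sublevel sets of $F$ are compact \cite[Corollary~8.7.1]{roc}. Hence each $x_i(t)$ is bounded and has all its limit points in $\arg\min F$.

Each $\nabla f_i$ is constant on $\arg\min F$ (compare \cite{man}). Indeed, for $z,z'\in\arg\min F$ the nonnegative numbers
$$
f_i(z')-f_i(z)-\langle z'-z,\nabla f_i(z)\rangle
$$
add up to zero, so they all vanish. Thus $z'$ minimizes $f_i-\langle\cdot,\nabla f_i(z)\rangle$, and $\nabla f_i(z')=\nabla f_i(z)$. Call this common value $g_i^*$. Then $\sum_ig_i^*=0$ and $g_i(t)\to g_i^*$.

There are finitely many neighbor sets, so A2, boundedness and consensus give $n_i(t)\to0$. Therefore $\dot x_i(t)\to\J(0,g_i^*)$. This limit is zero because $x_i$ is bounded. By A3 the vectors $g_i^*$ are all equal, and so they are all zero. This proves (C1), and also $\J(0,0)=0$.

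Now choose a point $y_S\in X_S$ for every source component $S$. At time $t_0=T_\infty$, place all nodes of $S$ at $y_S$. These nodes have no neighbors outside $S$, so the constant functions $x_i\equiv y_S$ solve their equations. Complete them by a maximal solution of the equations of the other nodes. The result is either global or unbounded in finite time, so it is a maximal solution of (\ref{sys}). Optimality gives $y_S\in\arg\min F=X$, which proves (C2). Consensus forces all the $y_S$ to coincide, however they were chosen in $X$. This proves (C3). \hfill$\square$

\subsection{Sufficiency}
The gains are sums of layers with rapidly decreasing weights. Layer $k$ has a trial point $q_k$. At short range it lets a node follow neighbors that are closer to $q_k$, and never moves the node away from $q_k$. Earlier layers vanish at this range. Later layers are too weak to matter during a long stretch of windows. If $q_k$ is close to $X$, the nodes farthest from $q_k$ can then essentially only move inward throughout that stretch. The trial points come close to every point of $\R^m$ infinitely often.

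\subsubsection{Construction of the Gains}
For $p=1,2,\dots$ in turn, list finitely many balls of radius $1/p$ that cover $B(0,p)$. This gives a sequence $B(q_k,\rho_k)$ with $1\geq\rho_1\geq\rho_2\geq\cdots\to0$, and every point of $\R^m$ lies in infinitely many of these balls. Set $r_1=1$, $V_k(x)=|x-q_k|^2$, and
\begin{equation}\label{scales}
r_{k+1}=\frac{r_k^2}{20k^2},\qquad h_k=\frac{r_k^2}{2},\qquad\eta_k=2\omega(4\rho_k),\qquad\lambda_k=\min\Big\{\frac{r_{k+1}}2,\,2\rho_k\Big\}.
\end{equation}
The sequences $r_k$ and $\eta_k$ are positive and nonincreasing, and they tend to zero.

Fix a nondecreasing $C^\infty$ function $\theta$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Define $\chi_k(x,x)=0$ and, for $x\neq y$,
\begin{equation}\label{chi}
\chi_k(x,y)=\theta\Big(\frac{|y-x|}{r_k}\Big)+\theta\Big(\frac{|y-x|}{r_{k+1}}\Big)\,\theta\Big(2-2\,\frac{V_k(y)-V_k(x)}{|y-x|^2}\Big).
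\end{equation}
This function takes values in $[0,2]$. It vanishes for $|y-x|\leq r_{k+1}$, and is therefore $C^\infty$.

The weights are chosen recursively from $c_1=1$. Given $c_k$, put
\begin{equation}\label{epsM}
\varepsilon_k=\frac{c_k}{2}\min\{r_{k+1},\eta_k\},\qquad
M_k=\Big\lceil\max\Big\{\frac{2(k^2+1)}{h_k},\,\frac{k}{\lambda_k\varepsilon_k}\Big\}\Big\rceil .
\end{equation}
Then take $c_{k+1}>0$ so small that
\begin{equation}\label{weights}
c_{k+1}\leq c_k/2,\qquad 20k^3c_{k+1}\,\Theta(k+M_k^2)\leq\varepsilon_k .
\end{equation}
We also require that all partial derivatives of order at most $k$ of $c_{k+1}\chi_{k+1}$ and of $g\mapsto c_{k+1}\theta(|g|/\eta_{k+1})$ be bounded by $2^{-k}$ on the ball of radius $k$ about the origin. Finally, let
\begin{equation}\label{gains}
\gamma(x,y)=\sum_{k\geq1}c_k\chi_k(x,y),\qquad\kappa(s)=\sum_{k\geq1}c_k\theta(s/\eta_k).
\end{equation}

We have $0\leq\gamma\leq4$ and $0\leq\kappa\leq2$. The derivative bounds make $\gamma$ and $g\mapsto\kappa(|g|)$ smooth, and A2 clearly holds. The function $\kappa$ is nondecreasing, and it is positive on $(0,\infty)$ since $\eta_k\to0$. Hence $s\kappa(s)$ is strictly increasing, so $g\mapsto-\kappa(|g|)g$ is injective and A3 holds. Only $m$, $\Theta$ and $\omega$ have been used.

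\subsubsection{Preliminary Lemmas}
Three lemmas are needed. The first is the monotonicity property used in \cite{spj12}, and it holds for arbitrary nonnegative gains. It is proved in Appendix~A.1.

\begin{lem}\label{lemmono}
Let A1 hold. Suppose no arc enters $S\subseteq\V$ from outside after time $T$, and let $y\in X_S$. Along any solution of (\ref{law}), $\max_{i\in S}|x_i(t)-y|$ is nonincreasing for $t\geq T$.
\end{lem}

If $X\neq\emptyset$, the case $S=\V$ shows that maximal solutions are bounded, and hence global. It also shows that
$$
d(z)=\lim_{t\to\infty}\max_{i\in\V}|x_i(t)-z|
$$
exists for every $z\in X$. The second lemma describes the layers, and is proved in Appendix~A.2.

\begin{lem}\label{lemlayer}
(i) If $\nu\leq k$, $\chi_\nu(x,y)>0$ and $V_k(y)-V_k(x)\leq h_k$, then $2\langle x-q_k,y-x\rangle\leq-\lambda_k|y-x|$.

(ii) If $\chi_k(x,y)|y-x|<r_{k+1}$, then $|y-x|<2r_k$. Moreover, $V_k(y)>V_k(x)$ or $|y-x|<2r_{k+1}$.
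\end{lem}

The third lemma is the main step. Its proof is in Appendix~A.3.

\begin{lem}\label{lemkey}
Let A1, A5 and A6 hold, and let $z\in X$. For every maximal solution of (\ref{law}) with gains (\ref{gains}), there are a source component $S$ and a point $y\in X_S$ such that $|y-z|=d(z)$ and $x_j(t)\to y$ for all $j\in S$.
\end{lem}

\subsubsection{Proof of Theorem \ref{thm2}}
By (C1) we can choose $z\in X$. Let $S$ and $y$ be given by Lemma~\ref{lemkey}. By (C2), $y\in X$. It suffices to show that $d(y)=0$.

If $X$ is a single point, then $y=z$ and $d(y)=|y-z|=0$. Otherwise $S$ is the only source component, by (C3). Apply Lemma~\ref{lemkey} to the same solution with $y$ in place of $z$. The point it provides is the limit of the nodes in $S$, which is $y$. Hence $d(y)=|y-y|=0$. \hfill$\square$

\subsection{Assumption Feasibility}
Assumptions A5 and A6 exclude no instance of the problem.

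\begin{prop}\label{propfeas}
Every switching digraph satisfies A5 for some profile. Every family of objectives satisfying A1 satisfies A6 for some modulus.
\end{prop}
{\it Proof.} a). Put $s_1=0$. Let $s_{p+1}$ be the least integer greater than $s_p$ such that every persistent arc is present for a total time of at least one in $[s_p,s_{p+1}]$. Take $\Theta(p)=1+s_p$.

b). Choose $\delta_1>\delta_2>\cdots\to0$ such that $|\nabla f_i(y)-\nabla f_i(z)|\leq1/p$ for all $i$ whenever $|z|\leq p$ and $|y-z|\leq\delta_p$. Let $\omega(0)=0$, $\omega=1/p$ on $(\delta_{p+1},\delta_p]$, and $\omega=1$ on $(\delta_1,\infty)$. If $z\in X$ and $|z|\leq p$, the bound in A6 holds on $B(z,\delta_p)$. \hfill$\square$

\medskip
The proof of Theorem~\ref{thm1} is now complete.

\begin{remark}
The single modulus $\omega(s)=1/\log(e+1/s)$ covers all objectives with locally Lipschitz or locally H\"older gradients, whatever their constants and exponents. Similarly, one profile covers almost every realization of any given random switching digraph. To see this, take $s_p$ as in a), choose $\Theta$ with $\mathbb P(s_p>\Theta(p))\leq2^{-p}$, and apply the Borel--Cantelli lemma.
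\end{remark}

\section{Limits of the Design}
The gain in (\ref{gains}) depends on $\Theta$ and is not symmetric in its two arguments. We show that neither feature can be dropped, even when $\G_\infty$ is strongly connected.

\begin{thm}\label{thm3}
Let $N\geq3$, and let $(\hbar,\J)\in\mathscr R\times\mathscr C$ be locally Lipschitz. There are a switching digraph with dwell time one whose persistent graph is a directed ring, a point $z\in\R^m$, and objectives $f_i\in\{0,|\cdot-z|^2\}$, for which global optimal consensus fails.
\end{thm}

\begin{thm}\label{thm4}
Let $N\geq3$. Suppose $\gamma(x,y)=\gamma(y,x)\geq0$ and $\gamma(x,y)(y-x)$ is locally Lipschitz. There is a switching digraph with dwell time one, strongly connected $\G_\infty$ and profile $\Theta(p)=p^3$, on which (\ref{law}) with $f_i\equiv0$ fails to reach consensus.
\end{thm}

Theorem~\ref{thm4} covers linear coupling with a constant gain, as well as all locally Lipschitz couplings whose gain is a nonnegative function of the distance.

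\subsection{Proof of Theorem \ref{thm3}}
Suppose the pair succeeds for all such graphs and objectives. The ring arcs are $(i-1,i)$, with indices modulo $N$. We use schedules in which at most one ring arc is present at a time and each graph is held for at least one time unit. Any finite schedule of this kind extends to one in which all ring arcs are persistent. Hence solutions exist along every finite schedule. By the Lipschitz assumption they are unique, and the map from initial to final state is continuous and open.

First let all objectives be $|\cdot-z|^2$ and all initial states be equal. The states stay equal and obey $\dot\xi=\J(0,2(\xi-z))$. So every solution of this equation tends to $z$, and consequently $\J(0,0)=0$. Thus a node without neighbors approaches $z$ if its objective is $|\cdot-z|^2$, and stays at rest if its objective is zero.

Let $\varphi_i^t(\xi,z)$ be the state of node $i$ after time $t$ when $f_i=0$, it starts at $\xi$, and its only neighbor $i-1$ rests at $z$. For $\epsilon>0$ define the open set
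$$
U_{i,\epsilon}=\big\{(\xi,z)\in\R^{2m}:\ |\varphi_i^t(\xi,z)-z|<\epsilon\ \text{for some }t\geq1\big\}.
$$

\noindent{\it Case 1: some $U_{i,\epsilon}$ is not dense.} Let $O\neq\emptyset$ be the interior of its complement. The map $(\xi,z)\mapsto(\varphi_i^1(\xi,z),z)$ is open and sends the complement of $U_{i,\epsilon}$ into itself. It therefore sends $O$ into $O$. Choose $(x_i(0),z)\in O$, and take $f_i=0$ and $f_j=|\cdot-z|^2$ for $j\neq i$. We repeat rounds with three phases:
\begin{itemize}
\item each ring arc other than $(i-1,i)$ is held in turn for one time unit;
\item the empty graph is held for a time $T\geq1$;
\item the arc $(i-1,i)$ is held for one time unit.
\end{itemize}
Suppose a round starts with $x_i=\xi$ and $(\xi,z)\in O$. Node $i$ moves only in the last phase. As $T\to\infty$, node $i-1$ tends to $z$ uniformly over that phase, so the final state of node $i$ tends to $\xi'=\varphi_i^1(\xi,z)$. We have $(\xi',z)\in O$ and $|\xi'-z|\geq\epsilon$. For large $T$ the round thus ends with $(x_i,z)\in O$ and $|x_i-z|\geq\epsilon/2$. Choosing such a $T$ in every round prevents convergence to the unique minimizer $z$, a contradiction.

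\medskip
\noindent{\it Case 2: every $U_{i,\epsilon}$ is dense.} Let all objectives be zero. Let $K_0\subset\R^{mN}$ be a closed ball of initial states, of positive radius, on which $|x_1-x_2|\geq2$. Let $i_1,i_2,\dots$ run cyclically through $N,N-1,\dots,1$.

At step $p$ write $i=i_p$. The states reached so far from the interior of $K_{p-1}$ form a nonempty open set. One of them therefore has $(x_i,x_{i-1})\in U_{i,2^{-p}}$. Hold the arc $(i-1,i)$ for a corresponding time $t\geq1$. By continuity, there is a closed ball $K_p\subseteq K_{p-1}$ of positive radius from which the step ends with $|x_i-x_{i-1}|<2^{-p}$.

Take an initial state in $\bigcap_pK_p$. During step $p$ the nodes other than $i_p$ are at rest. Let $D_p$ be the diameter of their states. Passing to step $p+1$ replaces $x_{i_p-1}$ by $x_{i_p}$ in this list, so $D_{p+1}\geq D_p-2^{-p}$. Since $N\geq3$, we have $D_1\geq2$. Hence $D_p\geq1$ for all $p$, which contradicts consensus. \hfill$\square$

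\subsection{Proof of Theorem \ref{thm4}}
Start all nodes in $B(0,1)$ with $|x_1-x_2|=2$. They stay in this ball by Lemma~\ref{lemmono}. Let $\Lambda$ be a Lipschitz constant of $\gamma(x,y)(y-x)$ there. Put $T_p=Cp^{3/2}$, with $C$ so large that $\sum_p2e^\Lambda/T_p\leq1/2$.

In round $p$, do the following for $j=1,\dots,N-1$ in turn. Hold the single arc $(j,N)$. Node $N$ moves monotonically toward $x_j$ along a segment of length at most $2$. So after some time in $[1,1+T_p]$ its speed is at most $2/T_p$. At that moment, switch to the single arc $(N,j)$ and hold it for one time unit. By symmetry, node $j$ starts with speed at most $2/T_p$. By Gr\"onwall's inequality it moves at most $2e^\Lambda/T_p$.

Nodes $1$ and $2$ thus each stay within $1/2$ of their initial states, so $|x_1-x_2|\geq1$ forever. The persistent graph is a bidirectional star. Each round is a window, and round $p$ starts at time $O(p^{5/2})$. Hence A5 holds with $\Theta(p)=p^3$. \hfill$\square$

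\section{Conclusions}
We characterized the switching digraphs and convex objectives for which memoryless, time-invariant nodes can achieve optimal consensus. The graph enters the condition only through the source components of its persistent graph. The timing of contacts has no effect on solvability, but it does affect design: one smooth law handles any prescribed growth of the gaps, while no locally Lipschitz law handles every growth.

Two questions remain open. We do not know whether the dependence on the modulus in Theorem~\ref{thm2} can be removed for general $C^1$ objectives. We also do not know the best convergence rate attainable for a given profile.

\section*{Appendix}

\subsection*{A.1\ \ Proof of Lemma \ref{lemmono}}
Let $t>T$, and let $i\in S$ maximize $|x_i(t)-y|$ over $S$. Every neighbor $j$ of $i$ lies in $S$, so
$$
\langle x_i-y,x_j-x_i\rangle\leq|x_i-y|\,|x_j-y|-|x_i-y|^2\leq0 .
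$$
Also $\langle x_i-y,g_i\rangle\geq0$, because $y$ minimizes $f_i$. Hence $\frac{d}{dt}|x_i-y|^2\leq0$, and Lemma~\ref{lemmax} applies. \hfill$\square$

\subsection*{A.2\ \ Proof of Lemma \ref{lemlayer}}
(i) We claim that
\begin{equation}\label{claim}
|y-x|>r_{k+1},\qquad V_k(y)-V_k(x)\leq\tfrac12|y-x|^2 .
\end{equation}
If $|y-x|>r_k$, this follows from $h_k=r_k^2/2$. Suppose $|y-x|\leq r_k$. Then every layer with index below $k$ vanishes at $(x,y)$, and so does the first term of $\chi_k$. Hence $\nu=k$ and both factors of the second term in (\ref{chi}) are positive, which gives (\ref{claim}). Therefore
$$
2\langle x-q_k,y-x\rangle=V_k(y)-V_k(x)-|y-x|^2\leq-\tfrac12|y-x|^2\leq-\lambda_k|y-x| .
$$

(ii) If $|y-x|\geq2r_k$, the first term of $\chi_k$ equals one. If $|y-x|\geq2r_{k+1}$ and $V_k(y)\leq V_k(x)$, the second term equals one. In both cases $\chi_k(x,y)|y-x|\geq2r_{k+1}$, contrary to the hypothesis. \hfill$\square$

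\subsection*{A.3\ \ Proof of Lemma \ref{lemkey}}
By Lemma~\ref{lemmono}, the states and hence the gradients are bounded along the solution. Infinitely many $k$ satisfy $|q_k-z|\leq\rho_k$. By A5 and A6, all sufficiently large such $k$ also satisfy:
\begin{itemize}
\item $k\geq N$, $s_k\geq t_0$, and $s_p\leq\Theta(p)$ for all $p\geq k$;
\item $|x_i(t)-q_k|\leq k$ and $|g_i(t)|\leq k$ for all $i$ and all $t\geq t_0$;
\item $|\nabla f_i|\leq\omega(4\rho_k)=\eta_k/2$ on $B(z,4\rho_k)$ for all $i$.
\end{itemize}
In Steps 1--3 we fix such a $k$ and write $h,\lambda,\varepsilon,M$ for $h_k,\lambda_k,\varepsilon_k,M_k$. We work on the interval $H=[s_k,s_{k+M^2}]$. It consists of $M^2$ windows and has length $|H|\leq\Theta(k+M^2)$.

\medskip
\noindent{\it Step 1.} We show that, up to a small error, the nodes far from $q_k$ can only move inward.

Write $\dot x_i=v_i+e_i$, where $v_i$ collects the terms of (\ref{gains}) with index $\nu\leq k$. Then $|v_i|\leq P_i$, where
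$$
P_i=\sum_{\nu\leq k}c_\nu\Big(\sum_{j\in\Ni}\chi_\nu(x_i,x_j)|x_j-x_i|+\theta(|g_i|/\eta_\nu)|g_i|\Big).
$$
For every $\nu$, the expression in large parentheses is at most $4k(N-1)+k\leq5k^2$. Since $\sum_{\nu>k}c_\nu\leq2c_{k+1}$, we get $|e_i|\leq10k^2c_{k+1}$. With $\beta=20k^3c_{k+1}$, this and (\ref{weights}) give
\begin{equation}\label{tail}
2k|e_i|\leq\beta,\qquad\beta|H|\leq\varepsilon\leq1 .
\end{equation}
Define
$$
W_i(t)=V_k(x_i(t))-\beta t,\qquad W(t)=\max_iW_i(t).
$$
By (\ref{tail}), $\dot W_i\leq2\langle x_i-q_k,v_i\rangle$ away from the switching instants.

Suppose $W_i(t)\geq W(t)-h$. Then $V_k(x_j)-V_k(x_i)\leq h$ for all $j$, so Lemma~\ref{lemlayer}(i) applies to every nonzero coupling term of $v_i$. If a gradient term of $v_i$ is nonzero, then $|g_i|>\eta_\nu\geq\eta_k$. Lemma~\ref{lemgrad} then gives $-2\langle x_i-q_k,g_i\rangle\leq-\lambda|g_i|$. Adding the terms, we obtain
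\begin{equation}\label{descent}
\dot W_i\leq-\lambda P_i\qquad\text{whenever }W_i\geq W-h .
\end{equation}
In particular, $W$ is nonincreasing by Lemma~\ref{lemmax}.

\medskip
\noindent{\it Step 2.} We find a window in which these nodes hardly move.

The total decrease of $W$ on $H$ is at most $k^2+\beta|H|\leq k^2+1$. Divide $H$ into $M$ blocks of $M$ consecutive windows. By (\ref{epsM}), on some block $W$ decreases by at most $h/2$. Let $a$ be the initial time of this block, and define on it
$$
\psi_i(t)=\max\{W_i(t)-W(a)+h,\ 0\}.
$$
Then $0\leq\psi_i\leq h$ and $\max_i\psi_i\geq h/2$ throughout the block.

Where $\psi_i>0$ we have $W_i>W(a)-h\geq W-h$, so $\dot\psi_i\leq-\lambda P_i$ by (\ref{descent}). On the zero set of $\psi_i$, its derivative vanishes almost everywhere. Hence each $\psi_i$ is nonincreasing. Moreover $\sum_i\psi_i\leq Nh\leq k$. The block therefore contains a window $I$ on which $\sum_i\psi_i$, and so each $\psi_i$, decreases by at most $k/M\leq\lambda\varepsilon$.

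Let $b$ be the final time of $I$. Call node $i$ {\it high} if $\psi_i(b)>0$. A high node has $\psi_i>0$ on all of $I$. Integrating (\ref{descent}) and then using (\ref{tail}), we find
\begin{equation}\label{quiet}
\int_IP_i\,dt\leq\varepsilon,\qquad|x_i(t)-x_i(b)|\leq2\varepsilon\leq r_k\quad(t\in I).
\end{equation}
Since $|I|\geq1$, there is a time in $I$ at which $P_i\leq\varepsilon<c_k\eta_k$. At that time $|g_i|<2\eta_k$, since otherwise $P_i\geq2c_k\eta_k$. Thus every high node satisfies
\begin{equation}\label{smallgrad}
|\nabla f_i(\xi)|<2\eta_k\quad\text{for some }\xi\in B(x_i(b),r_k).
\end{equation}

\medskip
\noindent{\it Step 3.} We show that every node that can reach the farthest node is high and close to it.

Let $i$ be high, and let $(j,i)$ be present for a total time of at least one in $I$. By (\ref{quiet}), there is $t\in I$ at which this arc is present and $P_i(t)\leq\varepsilon$. At that time
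$$
\chi_k(x_i,x_j)|x_j-x_i|\leq\varepsilon/c_k<r_{k+1}.
$$
The function $V_k$ is $2k$-Lipschitz on $B(q_k,k)$. So Lemma~\ref{lemlayer}(ii) yields
\begin{equation}\label{close}
|x_j(t)-x_i(t)|<2r_k,\qquad W_j(t)\geq W_i(t)-4kr_{k+1}.
\end{equation}
Using Step~2, the bound $\lambda\varepsilon\leq r_{k+1}$, and (\ref{scales}), we obtain
\begin{equation}\label{propagate}
\psi_j(b)\geq\psi_j(t)-\lambda\varepsilon\geq\psi_i(t)-5kr_{k+1}\geq\psi_i(b)-\frac{h}{2k}.
\end{equation}

Let $i_k$ be a node farthest from $q_k$ at time $b$, so that $\psi_{i_k}(b)\geq h/2$. Suppose $j$ can reach $i_k$ in $\G_\infty$. Since $I$ is a window, there is a path from $j$ to $i_k$ with at most $N-1<k$ arcs, each present for a total time of at least one in $I$. Apply (\ref{propagate}) backward along this path, starting at $i_k$. The total loss is less than $h/2$, so by induction every node on the path is high. By (\ref{quiet}) and (\ref{close}), consecutive nodes of the path are within $4r_k$ of each other at time $b$. Hence $j$ is high and
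\begin{equation}\label{cluster}
|x_j(b)-x_{i_k}(b)|\leq4Nr_k .
\end{equation}

\medskip
\noindent{\it Step 4.} We let $k\to\infty$ through the indices considered above.

Write $b_k$ for the time $b$ found in Step~2. Then $b_k\geq s_k\to\infty$ and $q_k\to z$. Along a subsequence, $i_k$ equals a fixed node $i_*$ and $x_{i_*}(b_k)$ converges to a point $y$. By the choice of $i_k$,
$$
|y-z|=\lim_k|x_{i_*}(b_k)-q_k|=\lim_k\max_i|x_i(b_k)-q_k|=d(z).
$$
Let $S$ be a source component from which $i_*$ is reachable. For every $j\in S$, (\ref{cluster}) gives $x_j(b_k)\to y$. Then (\ref{smallgrad}) and the continuity of $\nabla f_j$ give $\nabla f_j(y)=0$. Thus $y\in X_S$.

No arc enters $S$ after time $T_\infty$. By Lemma~\ref{lemmono}, $\max_{j\in S}|x_j(t)-y|$ is eventually nonincreasing. It tends to zero along the subsequence $b_k$, and therefore it tends to zero as $t\to\infty$. \hfill$\square$

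\end{document}
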